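# Generalized Dual Decomposition with Few Multipliers for Recourse with Few Linking Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized dual decomposition closes the duality gap of two-stage stochastic mixed-integer programs by pricing nonlinear functions of the first-stage decision. Its known guarantees use a number of multipliers per scenario that is exponential in the number $n$ of first-stage variables, or as large as the number of scenarios. We show that far fewer suffice when the recourse cost lies in $[0,1]$ and depends on the first stage through a fixed number of random linear forms.

Suppose that the recourse is a step function with a fixed number of breakpoints, and that the columns of the technology matrix and the breakpoints are independent. Then, for every fixed $\delta>0$, polynomially many multipliers reduce the gap to $\delta$. The feasible region, the column distributions and the number of scenarios are arbitrary. On the same class, reaching a small constant gap can require $2^{\Omega(n)}$ leaves in any branching scheme with dual decomposition bounds, and dimension $2^{\Omega(n)}$ in any space of regularizers fixed in advance.

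Without independence, no polynomial bound exists. For a binary first stage, however, $\exp(\tilde O(n^{1/3}))$ multipliers suffice up to a small relative perturbation of the technology matrix. Our bounds count multipliers and are not running-time bounds.

## 1. Introduction

We study the two-stage stochastic program

$$
v^*:=\inf_{x\in X}\ \{f_0(x)+\mathbb E f_\xi(x)\},\qquad f_\xi(x)=\phi_\xi(T_\xi x). \tag{SP}
$$

Here $X\subseteq\mathbb R^n$ may include integrality restrictions, and the scenario $\xi$ takes $N$ values, each with positive probability. The technology matrix $T_\xi\in\mathbb R^{m\times n}$ has $m$ linking rows. The function $\phi_\xi:\mathbb R^m\to[0,1]$ is the second-stage value function, scaled so that gaps are measured relative to its range.

A first approach to decomposing (SP) gives each scenario a copy of $x$ and prices disagreement linearly. This dual decomposition (DD) uses $n$ multipliers per scenario and generally leaves a gap, which Carøe and Schultz (1999) close by branching. Dey et al. (2026) prove a quasi-polynomial bound on the resulting tree for a class of random binary packing programs. For Lipschitz recourse, the bounds of Zhang and Sun (2022) for cut-based decomposition are exponential in the state dimension.

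A second approach prices nonlinear functions of $x$. For binary $x$, Cifuentes et al. (2024) obtain strong duality from all $2^n$ monomials, and Angulo and Dey (2026) compare several prescribed families of nonlinear encodings. Zhang and Jiang (2026) propose generalized dual decomposition (GDD), which allows arbitrary regularizers that sum to zero. This is a two-stage counterpart of the penalties of Brown et al. (2010). The optimal regularizers of Zhang and Jiang reproduce the whole objective in every subproblem, so they approximate them, for instance by functions that are constant on the cells of a partition. Their approximation guarantee uses a grid with exponentially many cells.

These works leave a basic question open. Can a nonlinear dual be both small and nearly tight in high dimension, or does it merely reproduce the cost of branching? Our main contributions are as follows.

1. We prove that polynomially many multipliers give any fixed additive gap, for step recourse with a fixed number of rows and breakpoints and with independent columns (Theorem 1). The first stage may be continuous or mixed-integer, and the bound does not depend on $N$.
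2. For a binary first stage and arbitrarily dependent data, we prove that $\exp(\tilde O(m^{2/3}n^{1/3}))$ multipliers give any fixed gap, up to a fixed relative perturbation of $T_\xi$ (Theorem 2). Uncapacitated facility location needs no perturbation (Corollary 1).
3. On the class of Theorem 1, we prove $2^{\Omega(n)}$ lower bounds for branching, for piecewise affine regularizers on a common partition, and for every space of regularizers fixed in advance (Theorems 3 and 4). Nonlinear regularizers adapted to the distribution are therefore exponentially smaller than all three.
4. We show that the exponent in Theorem 1 must grow polynomially in $1/\delta$, and that independence cannot be dropped (Theorem 5).

To our knowledge, Theorems 1 and 2 are the first bounds for such models that are subexponential in $n$ and independent of $N$.

Our proofs adapt tools from complexity theory. Polynomials that sandwich functions of halfspaces are due to Diakonikolas et al. (2010) and Gopalan et al. (2010). Kane et al. (2010) treat the large terms of a sum by inclusion–exclusion and the small terms by smoothing and Taylor expansion, as we do. Those results concern one weight vector at a time, under distributional conditions. Theorem 1 needs one small space that serves every $x$, for arbitrary column distributions.

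Theorem 2 combines the estimator of Cohen (1997) with the universe reduction of Babai et al. (1986). A similar tradeoff gives the exponent $1/3$ in the learning algorithm of Diakonikolas et al. (2025). The lower bounds use the generalized discrepancy method (Klauck 2007, Sherstov 2011).

Section 2 gives the formulation, Section 3 the upper bounds, Section 4 the lower bounds, and Section 5 some extensions. Section 6 concludes. The Appendix contains the proofs.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf e$ for the all-one vector, and $\mathbb 1(\cdot)$ for an indicator. For binary $x$, let $I(x)=\{j:x_j=1\}$. We often omit the subscript $\xi$. A function $\ell(\xi,x)$ has *rank* at most $K$ if the functions $\ell(\xi,\cdot)$ lie in one space of dimension $K$. Ranks are subadditive under sums and submultiplicative under products. The symbol $\tilde O$ hides polylogarithmic factors.

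## 2. A Formulation with Finitely Many Multipliers

Let $\mathcal V$ be a finite-dimensional space of functions of $x$ that contains the constants. Restricting GDD to $\mathcal V$ gives

$$
v(\mathcal V):=\sup\Big\{\mathbb E\inf_{x\in X}\big[f_0(x)+f_\xi(x)+g_\xi(x)\big]\ :\ g_\xi\in\mathcal V,\ \ \mathbb E g_\xi=0\Big\}. \tag{GDD}
$$

This is the Lagrangian dual obtained by requiring the copies of $x$ to agree on a basis of $\mathcal V$. It has $\dim\mathcal V$ multipliers per scenario, separates across scenarios, and satisfies $v(\mathcal V)\le v^*$.

Affine functions give DD. Regularizers that are constant, or affine, on each of $M$ common cells have dimension at most $M$, or $(n+1)M$. The span of the constants and the functions $f_\xi$ gives strong duality with dimension at most $N+1$. Our bounds improve on this when $N$ is large, as it is for product distributions.

**Proposition 1 (Regularizers and Minorants).**

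1. If $\ell_\xi\in\mathcal V$ and $\ell_\xi\le f_\xi$ on $X$ for all $\xi$, then $v(\mathcal V)\ge\inf_{x\in X}\{f_0(x)+\mathbb E\ell_\xi(x)\}$.
2. Let $X$ be finite and $f_0=0$. If feasible regularizers attain the value $v$ in (GDD), then there are $\ell_\xi\in\mathcal V$ with $\ell_\xi\le f_\xi$ and $\mathbb E\ell_\xi=v$ on $X$.

A minorant must therefore be valid in every scenario, but it only has to be accurate on average.

**Example 1 (Unreliable Suppliers).** Let $n$ be even, $X=\{x\in\{0,1\}^n:\mathbf e^\top x=n/2\}$, and $f_0=0$. The single row $T$ has independent Bernoulli$(q/n)$ entries, which indicate the suppliers that deliver. A unit penalty is paid when a demand $h$ is not met, so $f_\xi(x)=\mathbb 1(Tx<h)$.

For $h=1$ and odd $D$, the Bonferroni inequalities give the polynomial minorant

$$
\ell_\xi(x)=\sum_{i=0}^D(-1)^i\binom{Tx}{i},\qquad \mathbb E[f_\xi(x)-\ell_\xi(x)]\le \frac{q^{D+1}}{(D+1)!}.
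$$

For fixed $q$, a constant degree thus gives any fixed gap. $\square$

## 3. Small Spaces of Regularizers

### 3.1. Independent Columns

**Assumption 1 (Step Recourse).** Each scenario has sets of breakpoints $\mathcal B_1,\dots,\mathcal B_m\subset\mathbb R$, each of size at most $k$. The value $\phi_\xi(t)$ depends on $t$ only through the signs, in $\{-1,0,1\}$, of $t_r-b$ for $r\in[m]$ and $b\in\mathcal B_r$.

**Assumption 2 (Independent Columns).** The $n$ columns of $T$ and the tuple $(\mathcal B_1,\dots,\mathcal B_m)$ are mutually independent.

Assumption 1 holds for pure-integer recourse

$$
\phi_\xi(t)=\min\{d_\xi^\top y:\ Wy\ge h_\xi-t,\ y\in Y\}
$$

whenever each entry of $Wy$ takes at most $k$ values on $Y$ (cf. Ahmed et al. 2004). Infeasibility may be charged a finite penalty. Assumption 2 allows dependence within a column. It allows entries of either sign and of any magnitude, and it imposes no moment or density bounds.

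**Theorem 1 (Polynomially Many Multipliers).** Under Assumptions 1–2, for every $\delta\in(0,1/2]$ there is a space $\mathcal V$ with

$$
\dim\mathcal V\le Cn^{c}\qquad\text{and}\qquad v(\mathcal V)\ge v^*-\delta
$$

for every $X\subseteq\mathbb R^n$ and every $f_0$. Here $c=(mk/\delta)^{O(1)}$, and $C$ depends only on $m$, $k$ and $\delta$.

If $X\subseteq\{0,1\}^n$, then $\mathcal V$ can be spanned by at most $Cn^c$ functions of the following form: a monomial of degree at most $c$, times the indicator of a system of at most $Cn^c$ linear inequalities, some possibly strict.

In the binary case, the regularizers thus add only polynomially many variables and constraints to each subproblem.

The proof assigns to each $x$ and each row a scale at which $Tx$ splits into a bounded expected number of large terms and a sum of small terms with bounded variance. Either the small terms vanish, or $Tx$ is unlikely to fall near a breakpoint at this scale. In both cases the recourse can be expanded to constant order in the small terms and in the set of large terms. Each coefficient of this expansion involves only a constant number of functions of $x$, and these can be discretized in polynomially many ways.

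### 3.2. Arbitrary Dependence

We now drop both assumptions and let $X$ be binary. Define

$$
f^\epsilon_\xi(x):=\inf_{T'}\phi_\xi(T'x),
$$

where $T'$ ranges over the matrices obtained by multiplying each entry of $T_\xi$ by a factor in $[e^{-\epsilon},e^{\epsilon}]$. Let $v^*_\epsilon$ be the value of (SP) with $f^\epsilon_\xi$ in place of $f_\xi$.

**Theorem 2 (Subexponentially Many Multipliers).** Let $X\subseteq\{0,1\}^n$, $\epsilon,\delta\in(0,1/2]$, and $G=m\epsilon^{-2}\log(m/\delta)$. For any scenario distribution and any functions $\phi_\xi$ with values in $[0,1]$, we have $v(\mathcal V)\ge v^*_\epsilon-\delta$ for each of the following spaces:

1. the polynomials of degree $O\big(\sqrt{Gn\log(n/\delta)}\big)$;
2. a space, depending on the distribution, with $\log\dim\mathcal V=O\big(G^{2/3}n^{1/3}\log^{3/2}(n/\delta)\big)$.

For fixed $m$, $\epsilon$ and $\delta$, part 1 says that level $\tilde O(\sqrt n)$ of the monomial hierarchy of Cifuentes et al. (2024) already attains this bound. The perturbation disappears in the following case, which allows any number of clients.

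**Corollary 1 (Facility Location).** Let $X\subseteq\{0,1\}^n$ and

$$
f_\xi(x)=\sum_l\min\Big\{C_{\xi l},\ \min_{j\in I(x)}c_{\xi lj}\Big\},
$$

with nonnegative costs and $\sum_lC_{\xi l}\le1$. Then $v(\mathcal V)\ge v^*-\delta$ for the polynomials of degree $O(\sqrt{n\log(n/\delta)})$, and for a space with $\log\dim\mathcal V=O(n^{1/3}\log^{3/2}(n/\delta))$.

## 4. Lower Bounds

We first consider partitions, which may have any shape and may be chosen with full knowledge of the instance.

**Theorem 3 (Branching and Piecewise Affine Regularizers).** Consider Example 1 with $q=4$, $h=1$ and $n$ sufficiently large. Every partition of $X$ into at most $2^{n/20}$ cells has a cell on which the DD bound is at most $v^*-10^{-4}$.

Consequently, more than $2^{n/20}$ cells are needed to prove a smaller gap. This applies to branching on $x$ with DD bounds, and to regularizers that are affine on each cell of a common partition. In particular, it applies to the piecewise constant regularizers of Zhang and Jiang (2026).

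Example 1 satisfies Assumptions 1–2 with $m=k=1$, so Theorems 1 and 3 give an exponential separation. The next result shows that the space in Theorem 1 must depend on the instance.

**Theorem 4 (Spaces Fixed in Advance).** There is a constant $c_0>0$ such that the following holds for all large even $n$. For every space $\mathcal V$ on $X=\{0,1\}^n$ with $\dim\mathcal V\le2^{c_0n}$, some instance satisfying Assumptions 1–2 with $m=k=1$ has $v(\mathcal V)\le v^*-1/12$.

Finally, we consider arbitrary spaces chosen after seeing the instance.

**Theorem 5 (Arbitrary Spaces).** There is a constant $c_1>0$ with the following properties.

1. Fix an integer $h\ge1$ and consider Example 1 with $q=2h$ and $n$ sufficiently large. If $\dim\mathcal V\le n^{h/2}$, then $v(\mathcal V)\le v^*-c_1/\sqrt h$.
2. For infinitely many $n$, there is an instance with binary $X$ that satisfies Assumption 1 with $m=k=1$, and on which $v(\mathcal V)\le v^*-2/5$ whenever
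$$
\dim\mathcal V\le\exp\big(c_1(\log n/\log\log n)^2\big).
$$

By part 1, the exponent in Theorem 1 is $\Omega(\delta^{-2})$. By part 2, Theorem 1 fails without Assumption 2.

## 5. Extensions

### 5.1. Other Recourse Structures

**Corollary 2.** A space of dimension polynomial in $n$, for fixed $m$, $k$ and $\delta$, gives the following guarantees.

1. If $\phi_\xi$ is uniformly within $\delta$ of a step function satisfying Assumptions 1–2, the gap is at most $3\delta$.
2. Suppose that $f_\xi$ is a fixed convex combination of $M$ recourse functions satisfying Assumptions 1–2. Alternatively, suppose that these assumptions hold conditionally on a factor with $M$ values. Then the gap is at most $\delta$, and the dimension grows by a factor of at most $M$.
3. Let $X$ be binary, and draw any number of independent scenarios from a model satisfying Assumptions 1–2. With probability at least $1-2^{-n}$, the sampled problem has such a space with gap at most $2\delta$.

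Part 1 reaches mixed-integer recourse. If $m=1$ and $\phi_\xi$ is monotone and independent of $T$, we may take $k=\lceil1/\delta\rceil$. If $\phi_\xi$ is $L$-Lipschitz in the maximum norm and depends on $t$ only through its projection onto a fixed box of side $w$, we may take $k=\lceil Lw/\delta\rceil+1$.

### 5.2. Chance Constraints

Let

$$
v_{\rm CC}(\beta):=\inf\{f_0(x):\ x\in X,\ \mathbb P(Tx\ge h)\ge1-\beta\}.
$$

**Corollary 3.** Fix $m$ and $\delta$, and let $h$ and the columns of $T$ be independent. For every $v<v_{\rm CC}(\beta+\delta)$, an instance of (GDD) with polynomially many multipliers per scenario certifies that $v_{\rm CC}(\beta)\ge v$.

These regularizers depend on $x$ alone. The chance-constrained GDD of Zhang and Jiang (2026) also involves one binary variable for each scenario.

## 6. Conclusion

For bounded step recourse with few rows, few breakpoints and independent columns, nonlinear regularizers give a nearly tight decomposable dual of polynomial dimension. Branching and fixed families of regularizers can need exponential size on the same class.

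The exponents in Theorem 1 are large and have not been optimized. We make no claim about the time needed to construct the regularizers or to solve the subproblems. For dependent data, we do not know whether the exponent $1/3$ in Theorem 2 is optimal, or whether its perturbation can be removed for step recourse with fixed $m$ and $k$.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

For part 1, set $g_\xi=\mathbb E\ell-\ell_\xi$. Then $\mathbb Eg_\xi=0$ and $f_\xi+g_\xi\ge\mathbb E\ell$.

For part 2, set $\ell_\xi=\min_X(f_\xi+g_\xi)-g_\xi$. $\square$

### A.2. Proof of Theorem 1

We use three classical facts.

**(F1) Anti-concentration** (Esseen 1968). Let $U_1,\dots,U_n$ be independent, and let $\tilde U_j$ be the difference of two independent copies of $U_j$. For $\lambda\ge\tau>0$, the sum $\sum_jU_j$ lies in any given interval of length $\lambda$ with probability

$$
O(\lambda/\tau)\cdot\Big(\sum_j\mathbb E\min\{\tilde U_j^2/\tau^2,1\}\Big)^{-1/2}.
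$$

Since $\mathbb P(|U_j-\operatorname{med}U_j|>s)\le2\mathbb P(|\tilde U_j|>s)$, the same bound holds with $U_j-\operatorname{med}U_j$ in place of $\tilde U_j$.

**(F2) Cuttings** (Chazelle and Friedman 1990, Matoušek 1991). Consider finitely many weighted hyperplanes in $\mathbb R^d$, and let $\rho\ge1$. The space can be covered by $O_d(\rho^d)$ closed, possibly unbounded simplices, such that the hyperplanes meeting the interior of any one simplex carry at most a fraction $1/\rho$ of the weight.

Take the arrangement of all facet hyperplanes of these simplices. It partitions $\mathbb R^d$ into $O_d(\rho^{d^2})$ relatively open polyhedra, which we call *cells*. A hyperplane *crosses* a cell if it meets the cell without containing it. It then meets the interior of any simplex containing that cell. So each cell is crossed by at most a fraction $1/\rho$ of the weight.

**(F3) The Fejér density.** The probability density $\kappa(s)=(1-\cos s)/(\pi s^2)$ has mass at most $2/R$ outside $[-R,R]$. It is entire of exponential type one. Bernstein's inequality in $L_1$ (Boas 1954, Chapter 11) therefore gives $\|\kappa^{(i)}\|_1\le1$ for all $i\ge0$.

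We construct $\ell(\xi,x)\le f_\xi(x)$ of rank $O(n^c)$ such that $\mathbb E[f_\xi(x)-\ell(\xi,x)]\le8\delta$ for every $x\in\mathbb R^n$. Proposition 1 and a rescaling of $\delta$ then prove the theorem.

For sufficiently large absolute constants $C_1$ and $C_2$, set

$$
R=\lceil2m/\delta\rceil,\quad B=C_1(km^2R/\delta)^2,\quad \Lambda=2R+2+\big\lceil\sqrt{2B/\delta}\big\rceil,\quad D=2\lceil C_2mB\rceil .
$$

Constants in rank estimates may depend on $m$, $k$ and $\delta$. Unless stated otherwise, probabilities are over $\xi$, with $x$ fixed.

**Step 1: Scales.** Let $\bar T_{rj}$ be a median of $T_{rj}$, and let $Y_{rj}=T_{rj}-\bar T_{rj}$. Define

$$
V_r(x,\tau)=\sum_j\mathbb E\min\{x_j^2Y_{rj}^2/\tau^2,1\}\quad(\tau>0),\qquad V_r(x,0)=\sum_j\mathbb P(x_jY_{rj}\ne0).
$$

This function is continuous and nonincreasing in $\tau\ge0$, and it tends to zero. We may therefore choose $\tau_r=\tau_r(x)\ge0$ such that

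$$
V_r(x,\tau_r)\le2B,\qquad\text{and}\qquad V_r(x,\tau_r)\ge B\ \text{ if }\tau_r>0. \tag{1}
$$

Fix $(r,j)$. The events $\{|Y_{rj}|>s\}$, for $s\in[0,\infty]$, form a finite chain. For each $i\in\{0,\dots,n\}$, select the largest event in the chain with probability at most $i/n$.

The event $\{|x_jY_{rj}|>\tau_r\}$ belongs to the chain. If its probability is $p$, it is contained in the selected event with index $i=\lceil np\rceil$. Call this index the *$(r,j)$-label* of $x$, and let $\beta_{rj}(\xi,x)$ be the indicator of that selected event. Then $\sum_j\mathbb E\beta_{rj}\le2B+1$.

Define

$$
\begin{aligned}
W_{rj}&=x_jY_{rj}(1-\beta_{rj}), & a_r(x)&=\sum_j\big(x_j\bar T_{rj}+\mathbb EW_{rj}\big),\\
Z_r&=\frac1{m\tau_r}\sum_j(W_{rj}-\mathbb EW_{rj}), & \beta_j&=\max_r\beta_{rj},
\end{aligned}
$$

and let $S=\{j:\beta_j=1\}$. We have $|W_{rj}|\le\tau_r$. If $\tau_r=0$, all $W_{rj}$ vanish and we set $Z_r=0$.

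For $J\subseteq[n]$ and $z\in\mathbb R$, put

$$
t_{J,r}(z)=a_r(x)+m\tau_r z+\sum_{j\in J}\beta_{rj}x_jY_{rj}.
$$

By construction,

$$
(Tx)_r=t_{S,r}(Z_r). \tag{2}
$$

Each $\beta_j$ has rank at most $(n+1)^m$. Each $Z_r$ has rank at most $n(n+1)$, because its $j$th term is $x_j/(m\tau_r(x))$ times a function of $\xi$ and the $(r,j)$-label.

By (1), $\operatorname{Var}Z_r\le2B/m^2$. Hence, for $\sigma\in\{-1,1\}^m$, the variable $\sigma^\top Z$ has variance at most $2B$. It is a sum over $j$ of independent centered terms bounded by $2$ in absolute value. Also, the $\beta_j$ are independent and $\mathbb E|S|\le3mB$. It follows that

$$
\mathbb Ee^{4\sigma^\top Z}\le e^{O(B)},\qquad \mathbb E\,y^{|S|}\le e^{3mB(y-1)}\quad(y\ge1). \tag{3}
$$

**Step 2: Locating the breakpoints.** Fix $r$ and a set $J$ with $|J|<D$. In the space with coordinates $(a,\theta,(y_j)_{j\in J})$, consider the hyperplanes

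$$
a+i\theta+\sum_{j\in J'}y_jY_{rj}(\xi)=b .
$$

There is one for each scenario $\xi$, each $b\in\mathcal B_r$, each $J'\subseteq J$, and each integer $i$ with $|i|\le\Lambda$. Give it the probability of $\xi$ as its weight. The total weight is at most $k(2\Lambda+1)2^D$.

By (F2), there is a partition into $O(n^{D(D+1)^2})$ cells, each crossed by weight at most $\delta/(m(n+1)^D)$. Assign to $x$ the cell containing $(a_r(x),m\tau_r(x),(x_j)_{j\in J})$.

The *$J$-label* of $x$ consists of these $m$ cells, together with its $(r,j)$-labels for $r\in[m]$ and $j\in J$. It takes $O(n^{O(mD^3)})$ values.

Call $J$ *clear* for $(\xi,x)$ if, in every row, no hyperplane of scenario $\xi$ crosses the assigned cell. There are at most $(n+1)^D$ sets $J$, so

$$
\mathbb P(\text{some }J\text{ with }|J|<D\text{ is not clear})\le\delta. \tag{4}
$$

Whether $J$ is clear is determined by $\xi$ and the $J$-label. When $J$ is clear, so are the signs of all $t_{J,r}(i)-b$ with $b\in\mathcal B_r$ and integer $|i|\le\Lambda$.

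**Step 3: Smoothing.** For $z\in\mathbb R^m$, let $i_r^\pm=\lfloor z_r\rfloor\pm(R+1)$. Suppose that the following hold:

- $|J|<D$ and $J$ is clear;
- $|i_r^\pm|\le\Lambda$ for all $r$;
- $t_{J,r}(i_r^-)-b$ and $t_{J,r}(i_r^+)-b$ have the same sign, for all $r$ and all $b\in\mathcal B_r$.

Then $\phi_\xi$ is constant on the box $\prod_r[t_{J,r}(i_r^-),t_{J,r}(i_r^+)]$, and we let $\psi_J(z)$ be that constant. In all other cases, set $\psi_J(z)=0$. Define

$$
u_J(z)=\mathbb E_\zeta\,\psi_J(z+\zeta),
$$

where $\zeta_1,\dots,\zeta_m$ are independent with density $\kappa$. The function $u_J$ takes values in $[0,1]$, and it depends on $x$ only through the $J$-label.

We claim that

$$
u_S(Z)\le f_\xi(x)+\delta\ \text{ for all }\xi,\qquad \mathbb E\,u_S(Z)\ge\mathbb Ef_\xi(x)-5\delta. \tag{5}
$$

By (F3), $\|\zeta\|_\infty\le R$ with probability at least $1-\delta$. For such $\zeta$ and $z=Z+\zeta$, we have

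$$
Z_r-2R-2\le i_r^-\le Z_r\le i_r^+\le Z_r+2R+2 .
$$

By (2), the box for $J=S$ contains $Tx$. Hence $\psi_S(Z+\zeta)\in\{0,f_\xi(x)\}$, which proves the first part of (5).

Moreover, $\psi_S(Z+\zeta)=f_\xi(x)$ unless one of the following four events occurs. Each has probability at most $\delta$.

1. $|S|\ge D$. By (3), this has probability at most $2^{-D}e^{3mB}\le\delta$.
2. $|S|<D$ and $S$ is not clear. This is covered by (4).
3. $|Z_r|>\Lambda-2R-2$ for some $r$. This is covered by Chebyshev's inequality.
4. For some $r$ with $\tau_r>0$, a breakpoint in $\mathcal B_r$ lies within $m\tau_r(2R+2)$ of $(Tx)_r$. Condition on the breakpoints and apply (F1) with (1). The probability is $O(km^2R/\sqrt B)$, which is at most $\delta$ for large $C_1$.

Rows with $\tau_r=0$ always pass the sign test, since $t_{S,r}$ is then constant. This proves (5).

**Step 4: Expansion.** By (F3), every partial derivative of $u_J$ is bounded by $1$ in absolute value. Let $p_J$ be the Taylor polynomial of $u_J$ at $0$ of degree $D-1$. Since $D$ is even,

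$$
|u_J(z)-p_J(z)|\le\frac{\|z\|_1^D}{D!}\le\varrho(z):=\sum_{\sigma\in\{-1,1\}^m}\frac{(\sigma^\top z)^D}{D!}. \tag{6}
$$

Let $\Delta_J=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}u_{J'}$. Möbius inversion gives $u_S=\sum_{J\subseteq S}\Delta_J$.

Group the sets of size at least $D$ in this sum according to the set $J$ of their $D$ largest elements. With $S_0=\{j\in S:j<\min J\}$, the group of $J$ sums to

$$
\sum_{J''\subseteq S_0}\Delta_{J\cup J''}=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}u_{J'\cup S_0}.
$$

This is at most $2^D$ in absolute value. Write $\beta_J=\prod_{j\in J}\beta_j=\mathbb 1(J\subseteq S)$, and set

$$
\Pi=\sum_{|J|<D}\beta_J\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}p_{J'}(Z),\qquad
\mathcal E=2^D\sum_{|J|=D}\beta_J+\varrho(Z)\sum_{|J|<D}2^{|J|}\beta_J .
$$

The bound on the groups and (6) give $|u_S(Z)-\Pi|\le\mathcal E$.

Next, we use the inequalities

$$
4^D\binom{|S|}{D}\le5^{|S|},\qquad \sum_J2^{|J|}\beta_J=3^{|S|},\qquad \varrho(z)\le2^{1-D}\sum_\sigma e^{2\sigma^\top z}.
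$$

Together with (3) and the Cauchy–Schwarz inequality, they give

$$
\mathbb E\mathcal E\le2^{-D}\,\mathbb E5^{|S|}+2^{1-D}\sum_\sigma\sqrt{\mathbb E9^{|S|}\ \mathbb Ee^{4\sigma^\top Z}}\le2^{-D}e^{O(mB)}\le\delta
$$

for large $C_2$.

Define $\ell=\Pi-\mathcal E-\delta$. By (5),

$$
\ell\le u_S(Z)-\delta\le f_\xi(x),\qquad \mathbb E[f_\xi(x)-\ell]\le5\delta+2\,\mathbb E\mathcal E+\delta\le8\delta .
$$

**Step 5: Rank.** The function $\ell$ is a sum of $O(n^D)$ products. Each product has at most $D$ factors $\beta_j$, at most $D$ factors $Z_r$, and at most one Taylor coefficient of some $u_J$. That coefficient depends on $x$ only through the $J$-label. Hence $\ell$ has rank $O(n^{O(mD^3)})$. Since $D=O(k^2m^7\delta^{-4})$, this proves the dimension bound.

**Step 6: The binary case.** For binary $x$, the function $V_r(x,\tau)$ is linear in $x$. Choose at most $n+1$ values of $\tau$, starting at $0$, such that $V_r(\mathbf e,\cdot)$ drops by at most $1$ between consecutive values and is at most $1$ at the last one. Then $V_r(x,\cdot)$ also drops by at most $1$ between consecutive values.

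Let $\tau_r(x)$ be the first of these values with $V_r(x,\tau)\le2B$. This choice satisfies (1), and each possible value of $\tau_r(x)$ is characterized by at most two linear inequalities in $x$.

Once $\tau_1,\dots,\tau_m$ are fixed, the $(r,j)$-label depends only on $x_j$. Therefore $\beta_j$, $Z_r$ and $a_r$ are affine in $x$, and membership in a cell is a system of polynomially many linear inequalities. Expanding the products in Step 5 gives the stated spanning set. $\square$

### A.3. Proofs of Theorem 2 and Corollary 1

A *probe* is an ordered list of distinct indices. Its *answer* at a binary vector $x$ is its first index in $I(x)$, or "none". A *$G$-probe function* has values in $[0,1]$ and is determined by the answers to $G$ probes.

**Lemma 1.** Suppose that $\bar f_\xi=\mathbb E_\omega u_{\xi,\omega}$, where each $u_{\xi,\omega}$ is a $G$-probe function. Then there are minorants $\ell_\xi\le\bar f_\xi$ with $\mathbb E[\bar f_\xi(x)-\ell_\xi(x)]\le3\delta$ for all binary $x$. They can be chosen in a space satisfying either of the two bounds of Theorem 2, with this value of $G$.

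*Proof.* Both bounds are trivial if $G>n$, so let $G\le n$.

A conjunction of at most $s$ literals can be approximated on the cube within $\eta$ by a polynomial of degree $O(\sqrt{s\log(1/\eta)})$ (Buhrman et al. 1999). A $G$-probe function of $s$ variables has at most $(s+1)^G$ possible tuples of answers, and the indicator of each tuple is a conjunction. Taking $\eta=\delta/(s+1)^G$, we approximate the function within $\delta$ by a polynomial of degree

$$
O\big(\sqrt{sG\log(s/\delta)}\big). \tag{7}
$$

Take $s=n$, average over $\omega$, and subtract $\delta$. This proves the first bound.

For the second bound, let $s=\lceil(n/G)^{2/3}\rceil$ and $\eta=\delta/G$. Draw a random probe $\pi$ by drawing $\xi$, then $\omega$, and then one of the $G$ probes of $u_{\xi,\omega}$ uniformly.

For $U\subseteq[n]$, let $\pi[U]$ list the first $s$ entries of $\pi$ that lie in $U$, or all such entries if there are fewer. Say that $\pi$ *stalls* on $(U,x)$ if $\pi[U]$ has $s$ entries and none lies in $I(x)$.

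For each $U$, fix a list of $\lceil n/\eta\rceil$ probes with the following property: whenever $\mathbb P(\pi\text{ stalls on }(U,x))>\eta$, some listed probe stalls on $(U,x)$. A random list fails with probability at most $2^ne^{-n}<1$, so such a list exists.

Given $x$, start with $U=[n]$. While some probe $\pi$ in the list of $U$ stalls, take the first one and delete $\pi[U]$ from $U$. There are at most $n/s$ deletions. The final set $U(x)$ contains $I(x)$, and it takes at most $(n/\eta+2)^{n/s}$ values. A random probe stalls on $(U(x),x)$ with probability at most $\eta$.

Define $u^U_{\xi,\omega}$ by running the shortened probes $\pi[U]$. Return $0$ if one of them stalls, and otherwise return the value that $u_{\xi,\omega}$ assigns to their answers. Tuples of answers that cannot occur for $u_{\xi,\omega}$ are assigned $0$.

For $U=U(x)$, the answers are the true ones unless a probe stalls. Hence

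$$
u^{U(x)}_{\xi,\omega}(x)\le u_{\xi,\omega}(x),\qquad \mathbb E_{\xi,\omega}\big[u_{\xi,\omega}(x)-u^{U(x)}_{\xi,\omega}(x)\big]\le G\eta=\delta .
$$

Each $u^U_{\xi,\omega}$ is a $G$-probe function of at most $Gs$ variables. By (7), it is within $\delta$ of a polynomial of degree $d=O(G\sqrt{s\log(n/\delta)})$. Average these polynomials over $\omega$, use the one for $U(x)$ at $x$, and subtract $\delta$.

The resulting minorants lie in the span of the functions $\mathbb 1(U(x)=U)\prod_{j\in J}x_j$ with $|J|\le d$. The logarithm of their number is at most

$$
\frac ns\log\Big(\frac n\eta+2\Big)+d\log(n+1)=O\big(G^{2/3}n^{1/3}\log^{3/2}(n/\delta)\big).\qquad\square
$$

*Proof of Theorem 2.* Let $a$ be a nonnegative row, and let $E_1,\dots,E_n$ be independent standard exponentials. List the indices with $a_j>0$ in increasing order of $E_j/a_j$.

The answer to this probe determines $\min_{j\in I(x)}E_j/a_j$, which is exponential with rate $ax$. The answer is "none" exactly when $ax=0$. By the Chernoff bound, the reciprocal of the mean of $O(\epsilon^{-2}\log(m/\delta))$ independent copies is within a factor $e^{\epsilon/4}$ of $ax$, except with probability $\delta/(2m)$. Round this estimate to an integer power of $e^{\epsilon/4}$, and use the estimate $0$ when $ax=0$.

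Apply this to the $2m$ rows of the positive and negative parts $T^+$ and $T^-$. This uses $O(G)$ probes, and we write $\omega$ for their randomness. Let $u_{\xi,\omega}(x)$ be the infimum of $\phi_\xi(t^+-t^-)$ over all $t^\pm$ that are within a factor $e^{\epsilon/2}$ of the estimates in each coordinate.

When all estimates are accurate, $f_\xi^\epsilon(x)\le u_{\xi,\omega}(x)\le f_\xi(x)$. Therefore

$$
f^\epsilon_\xi-\delta\le\mathbb E_\omega u_{\xi,\omega}\le f_\xi+\delta .
$$

Apply Lemma 1 and subtract $\delta$. This gives minorants of $f_\xi$ with mean at least $\mathbb Ef_\xi^\epsilon-5\delta$. Proposition 1 and a rescaling of $\delta$ finish the proof. $\square$

*Proof of Corollary 1.* The cost of client $l$ is $C_{\xi l}$ times a $1$-probe function, whose probe lists the facilities by increasing cost. Thus $f_\xi$ is an average of $1$-probe functions, with any remaining weight placed on the zero function. Apply Lemma 1 with $G=1$, and then Proposition 1. $\square$

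### A.4. A Lower Bound on Rank

**Lemma 2.** Let $\xi$ and $x$ be independent with finite supports. Suppose that $\ell(\xi,x)$ has rank at most $K$, that $\ell\le f$, and that $0\le f\le1$. Suppose also that $|\chi|\le1$ and

$$
|\mathbb E[a(\xi)b(x)\chi(\xi,x)]|\le\lambda\|a\|_2\|b\|_2\qquad\text{for all }a,b .
$$

Then

$$
\mathbb E[f-\ell]\ \ge\ \mathbb E[f\chi]-4K^{3/4}\lambda^{1/2}.
$$

*Proof.* If $\mathbb E\ell<0$, the claim follows from $\mathbb Ef\ge\mathbb E[f\chi]$. Otherwise $\ell\le1$ gives $\mathbb E|\ell|\le2$.

By Auerbach's lemma, applied in $L_1$ of the distribution of $x$, we can write

$$
\ell(\xi,x)=\sum_{i\le K}a_i(\xi)b_i(x),\qquad \|b_i\|_1\le1,\qquad |a_i(\xi)|\le\|\ell(\xi,\cdot)\|_1 .
$$

For $\eta>0$, let

$$
A=\{\xi:\|\ell(\xi,\cdot)\|_1\le2/\eta\},\qquad A'=\Big\{x:\sum_i|b_i(x)|\le K/\eta\Big\}.
$$

By Markov's inequality, the complement of $A\times A'$ has probability at most $2\eta$. Also $\|a_i\mathbb 1_A\|_2^2\le4/\eta$ and $\|b_i\mathbb 1_{A'}\|_2^2\le K/\eta$. Hence

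$$
|\mathbb E[\ell\chi\mathbb 1_{A\times A'}]|\le2K^{3/2}\lambda/\eta .
$$

On $A\times A'$, we use $\ell=\ell(1-\chi)+\ell\chi\le f(1-\chi)+\ell\chi$. Elsewhere we use $\ell\le1$. Since $f(1-\chi)\ge0$, we obtain

$$
\mathbb E\ell\le\mathbb E[f(1-\chi)]+2K^{3/2}\lambda/\eta+2\eta .
$$

Now take $\eta=K^{3/4}\lambda^{1/2}$. $\square$

We apply the lemma to parities. Let $y$ be uniform on a Boolean cube, and let $\chi=\pm(-1)^{\sum_{j\in J(\xi)}y_j}$, with a sign that depends only on $\xi$. If $J(\xi)$ is uniform over $M$ distinct sets, the Cauchy–Schwarz and Bessel inequalities give

$$
\lambda\le M^{-1/2}. \tag{8}
$$

### A.5. Proof of Theorem 3

By symmetry, $\mathbb Ef_\xi(x)=v^*$ for all $x\in X$. For large $n$, some cell $P$ satisfies

$$
|P|\ge\frac{2^{0.95n}}{n+1}>\sum_{i\le n/3}\binom ni .
$$

By the lemma of Sauer (1972), there is a set $J$ with $|J|\ge n/3$ on which the points of $P$ realize every binary pattern. Choose one point of $P$ for each pattern, and let $x$ be uniform among these points.

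Let $\Xi$ be the set of scenarios in which $T$ has exactly four nonzero entries, all in $J$. Then

$$
\mathbb P(\Xi)=\binom{|J|}4\Big(\frac4n\Big)^4\Big(1-\frac4n\Big)^{n-4}\ge\frac{(4/3)^4e^{-4}}{24}-o(1)>0.0024 .
$$

Suppose that linear multipliers attain the value $v$ on $P$. Proposition 1 gives affine minorants $\ell_\xi$ on $P$ with $\mathbb E\ell_\xi=v$.

Apply Lemma 2 conditionally on $\Xi$, with $K=n+1$ and $\chi=(-1)^{Tx}$. Here $\mathbb E[f\chi\mid\Xi]=1/16$, and (8) gives $\lambda=O(n^{-2})$. Since $f-\ell\ge0$ in the other scenarios,

$$
v^*-v=\mathbb E[f-\ell]\ge0.0024\,\big(1/16-O(n^{-1/4})\big)>10^{-4}.
$$

Finally, a branching scheme proves at most the smallest DD bound among its leaves. For piecewise affine regularizers, restricting every subproblem to $P$ can only raise the bound, and it yields a feasible DD solution on $P$. $\square$

### A.6. Proof of Theorem 4

Let $n=2t$, and split the variables into $t$ pairs. Let $\mathcal F$ consist of the functions obtained by choosing one variable from each pair, negating some of the chosen variables, and taking their majority. Each $f\in\mathcal F$ has the form $\mathbb 1(Tx\ge h)$ with $T\in\{0,\pm1\}^{1\times n}$.

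The $\pm1$-valued matrix with columns $2f-1$, for $f\in\mathcal F$, is the pattern matrix of majority. By Theorem 1.4 of Sherstov (2011), every matrix within $1/6$ of it entrywise has rank at least $2^d/49$. Here $d$ is the least degree of a polynomial that approximates the $\pm1$-valued majority of $t$ bits within $1/3$. Paturi (1992) shows that $d=\Omega(t)$.

Hence, for small $c_0$, some $f\in\mathcal F$ has uniform distance at least $1/12$ from $\mathcal V$. Take $f_0=0$ and two equally likely scenarios, with recourse functions $f$ and $1-f$. The matrix and the breakpoint are deterministic, so Assumptions 1–2 hold, and $v^*=1/2$.

The regularizers $g$ and $-g$ give the value

$$
\tfrac12-\tfrac12\big[\max(f+g)-\min(f+g)\big].
$$

Since $\mathcal V$ contains the constants, this is at most $1/2-1/12$. $\square$

### A.7. Proof of Theorem 5

*Part 1.* Let $x=(y,\mathbf e-y)$ with $y$ uniform on $\{0,1\}^{n/2}$. For each integer $s\in[2h,2h+\sqrt h]$, let $\Xi_s$ be the set of scenarios in which $T$ has $s$ nonzero entries, no two of them at positions $j$ and $j+n/2$. As $n\to\infty$, Stirling's formula gives

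$$
\mathbb P(\Xi_s)\to e^{-2h}\frac{(2h)^s}{s!}=\Omega(h^{-1/2}).
$$

Given $\xi\in\Xi_s$, the variable $Tx$ is Binomial$(s,1/2)$. With $\chi=(-1)^{h-1+Tx}$,

$$
\mathbb E[f\chi\mid\Xi_s]=2^{-s}(-1)^{h-1}\sum_{i<h}(-1)^i\binom si=2^{-s}\binom{s-1}{h-1}=\Omega(h^{-1/2}).
$$

By (8), $\lambda\le\binom{n/2}{s}^{-1/2}=O(n^{-h})$. For $K\le n^{h/2}$, the error term in Lemma 2 therefore tends to zero.

Apply Proposition 1 and Lemma 2 as in A.5, and sum over the values of $s$, of which there are at least $\sqrt h$. The gap is $\Omega(h^{-1/2})$.

*Part 2.* We use the low-degree sign approximation of parity of Aspnes et al. (1994). Fix a large integer $d$, and let $\pi$ be a polynomial of degree at most $4\sqrt d$ with roots at half-integers, chosen so that

$$
\operatorname{sign}\pi(s)=(-1)^s\qquad\text{for all integers }s\text{ with }|s-d/4|\le2\sqrt d .
$$

For $y\in\{0,1\}^d$, let $x(y)$ list the values of all multilinear monomials in $y$ of degree at most $4\sqrt d$. Let $X=\{x(y):y\in\{0,1\}^d\}$ and $f_0=0$. Then $\log n=\Theta(\sqrt d\log d)$, so $d=\Theta((\log n/\log\log n)^2)$.

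A scenario is a uniformly random pair $(J,\sigma)$ with $J\subseteq[d]$ and $\sigma\in\{-1,1\}$. Put $s=\sum_{j\in J}y_j$. The quantity $\sigma\pi(s)$ is a linear function $Tx$ of $x=x(y)$, and it is never zero. Let $f_\xi(x)=\mathbb 1(Tx>0)$. Then $\mathbb Ef_\xi(x)=1/2$ for every $x\in X$.

Take $y$ uniform and $\chi=\sigma(-1)^s$. By (8), $\lambda\le2^{-d/2}$. The variable $s$ is Binomial$(d,1/4)$, so Chebyshev's inequality gives

$$
\mathbb E[f(1-\chi)]\le\mathbb P\big(|s-d/4|>2\sqrt d\big)\le3/64 .
$$

For $\dim\mathcal V\le2^{d/4}$, Proposition 1 and Lemma 2 yield

$$
v^*-v(\mathcal V)\ge\frac12-\frac3{64}-4\cdot2^{-d/16}\ge\frac25 .\qquad\square
$$

### A.8. Proofs of Corollaries 2 and 3

For part 1 of Corollary 2, take the minorants of the step function from A.2 and subtract $\delta$. For part 2, construct minorants for each recourse function, or for each value of the factor, and take the sum of their spaces.

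For part 3, note that in A.2 we have $|S|\le n$ and $\|Z\|_1\le2n$. Hence $0\le f_\xi-\ell_\xi\le2\mathcal E+2=O(n^{2D})$.

Suppose that the sample size exceeds a suitable constant times $n^{4D+1}$. By Hoeffding's inequality and a union bound over the binary vectors $x$, with probability at least $1-2^{-n}$ the sample mean of $f_\xi(x)-\ell_\xi(x)$ exceeds its expectation by at most $\delta$ for all $x$. Proposition 1 then applies. For a smaller sample, the constants and the sampled recourse functions span a space of polynomial dimension with zero gap.

For Corollary 3, apply Theorem 1 with accuracy $\delta/2$, zero first-stage cost, feasible region $X_v=\{x\in X:f_0(x)\le v\}$, and recourse $\phi_\xi(t)=\mathbb 1(t\not\ge h)$. Every point of $X_v$ has violation probability greater than $\beta+\delta$. The dual bound is therefore at least $\beta+\delta/2>\beta$. By weak duality, no point of $X_v$ satisfies the chance constraint at level $\beta$. $\square$
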